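# Failure Privacy When the Administrator Has to Ask

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Social Assurance Contract publishes private endorsements only in a group that protects its members, and it promises that a failed letter identifies no one. When protection depends on who signs and is privately known, the administrator must ask, and the questions can give the signers away. Suppose a uniformly random group, a known fraction of $n$ people, has signed. Each person answers at most $L$ yes-or-no questions, and a Bayesian opposition then debriefs $m$ random people, where $\log n\ll m\le n/2$. Among contracts that always publish the largest protective group, the best worst-case share of signers who stay hidden after a failure is asymptotically $\min\{1,\log_2L/(R^*m)\}$, for an explicit constant $R^*$. Below this threshold there are economies in which accepting exposure risk does not rescue the contract. In a further example, with departments and time-stamped questions, a bounded number of debriefings identifies the signers omitted from a successful letter unless $L$ is exponential in the number of departments.

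(JEL D71, D74, D82, D83)

---

An employee may be willing to sign a critical letter beside some colleagues but not others. If only she knows which, an organizer who wants to protect her has to ask. The natural question, whether these particular people would be enough, tells her who has signed. If the letter then fails, the signatures can be destroyed, but she has already seen the question.

Cashman (2026a) shows that a *Social Assurance Contract*, which holds endorsements in private, can publish the largest coalition that protects all its members under any monotone pattern of protection. The contract also offers *failure privacy*: an unsuccessful letter reveals nobody. That result takes protection requirements as known. Cashman shows how to elicit them when each is a single number, but does not treat elicitation in general. I ask how far the result extends to the general case. Throughout, the administrator is honest, storage is perfect, and answers are truthful. The opposition sees only the published letter and what some participants know.

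*Forms versus interviews.* The administrator could have everyone list all the coalitions that protect her. This form says nothing about who signed, but it can be exponentially long. The administrator could instead show the signers the current list, remove those who object, and repeat. This interview is short, but it discloses the list. Between the two lie decoy lists, indirect questions, and interviews that stop at the first objection. The lower bounds below cover all of these.

*Main results.* Suppose a uniformly random fraction $p$ of the population has signed, and the opposition retaliates when its belief that a person signed exceeds $\beta>p$. It debriefs $m$ of the $n$ people at random, with $\log n\ll m\le n/2$. Write $H$ for binary entropy in bits, and put

$$R^*=\frac{p\,H(\beta)}{\beta}.$$

Theorem 1 concerns contracts that always publish the largest protective coalition. With $2^{Rm}$ questions per person, the best such contract hides an asymptotic share $\min\{1,R/R^*\}$ of a failed letter's signers in the worst case. For $p=1/2$ and $\beta=0.9$, the length needed to hide almost everyone doubles with roughly every four people debriefed.

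Theorem 2 lets the contract abandon coalitions and impose any fixed exposure risk below one. When $R<R^*$, there are economies in which every such contract forfeits almost all its opportunities to publish.

Theorem 3 turns to letters that omit some signers. In an example with departments and time-stamped questions, the published names help the opposition interpret the interviews. A bounded number of debriefings then suffices, even against some exponential interview lengths.

*Related literature.* Information escrows and secret petitions condition release on numerical thresholds, which are cheap to report (Ayres and Unkovic, 2012; Breuer, 2024; Cashman, 2026b). Nisan and Segal (2006) show that efficient allocation can require exponential communication. Here communication is cheap until privacy is required. Kushilevitz (1992) and Ada et al. (2014) find such gaps in other problems, including auctions.

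Two results are closest to this paper. First, retrieving one item privately from a single database requires downloading all of it (Chor et al., 1998). Lin et al. (2021) give the exact trade-off between download and leakage for one query with perfect retrieval. Second, Schieler and Cuff (2014, Corollary 3) study a cipher whose adversary sees past source symbols. Holding that adversary to what it could do with a signal $U$ of the source $X$ requires a key of rate $H(X\mid U)$. The constant $R^*$ is an instance of their expression, with the position of the true list among decoys acting as the key. My upper bound adapts their combination of noisy disclosure and soft covering.

The main contribution is the lower bounds, which those results do not supply. A contract has no prescribed key and need not retrieve anything from any given person. It can move adaptively among people and stop early, and in Theorem 2 it can also err or give up. In Theorem 3 the opposition's side information is the contract's own output. The proofs borrow the link between information and prediction in Haussler, Kearns, and Schapire (1994), the weighted majority rule of Littlestone and Warmuth (1994), and the idea of noisy stopping from differential privacy (Dwork and Roth, 2014).

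## I. The Model: Interviews, Records, and Debriefing

### A. A Worked Example

Three of five employees are known to have signed. The signers are Ann, Ben, and Cara, and the others are Dan and Eve. The administrator needs to know whether Ben and Cara would protect Ann. To disguise the question, it also asks Ann about Dan and Eve, presenting the two pairs in random order. Ann rejects both, and the letter fails.

Ann still assigns probability one half to each colleague's having signed. Now management obtains her account of the interview and also learns that Dan did not sign. It concludes that Ben and Cara did. Knowing only that Ann signed and Dan did not, it would have assigned each of them probability two thirds. More decoys would help, and the general model determines how many are needed.

### B. Contracts That Ask

*Primitives.* There are $n$ supporters, none of them yet public. Person $i$'s *protection family* $\mathcal P_i$ consists of the coalitions containing her that protect her. Protection is monotone, so $\mathcal P_i$ is closed under taking supersets. A coalition is *protective* if it protects each of its members. Unions of protective coalitions are protective, so every set $V$ contains a largest one, $C^+(V)$, which may be empty.

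Cashman's *deletion procedure* finds it. Ask each member of the current list whether the list protects her, delete those who say no, and repeat until no one does. Monotonicity ensures that no member of $C^+(V)$ is deleted. Nobody is asked more than $|V|$ questions.

Except in Section III, the signer set $V$ is a uniformly random set of $k$ people, as if a credible poll had announced the count. An *economy* is a distribution of protection families that is independent across people and independent of $V$. The economy is commonly known, but only $i$ knows her realized family.

**Definition 1 (Contracts).** The administrator observes $V$ and a private random seed. It repeatedly chooses a person, who need not be a signer, and privately asks her any yes-or-no question about her family. The choice and any accompanying message may depend on everything the administrator has seen. It finally publishes a set $D\subseteq V$. The contract has *length* $L$ if nobody is ever asked more than $L$ questions. It is *exact* if $D=C^+(V)$ with probability one.

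A person's *record* contains her questions, their accompanying messages, her answers, and time stamps giving each question's position in the overall sequence. Among the lower bounds, only Theorem 3 uses the time stamps. The *campaign* consists of $V$, the families, and the seed, which together determine all records and $D$. The *complete-report* contract collects every family through a fixed sequence of questions and publishes $C^+(V)$.

### C. Identification

The opposition knows the economy and the contract, and it has no computational limits. After seeing $D$, it draws a uniformly random ordering $i_1,\dots,i_n$ of the population and *debriefs* the first $m$ people in turn. From each it learns her family, her record, and whether she signed.

Let $\pi_t(j)$ be its posterior probability that $j\in V$ after $t$ debriefings. A person $j$ who is not debriefed is *identified* if $\pi_t(j)>\beta$ for some $t\in\{1,\dots,m\}$. Put $J=i_{m+1}$, a random person who is not debriefed. The *leak share* is

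$$\ell=\Pr(J\text{ is identified}\mid J\in V,\ D=\varnothing).$$

**Assumption 1 (Large populations).** As $n\to\infty$, $k/n\to p$, where $0<p<\beta<1$. Moreover $m\le n/2$, $m/\log n\to\infty$, and $(\log_2L)/m\to R\in[0,\infty)$.

Under this assumption, learning only which of the $m$ people signed leaves everyone else's posterior near $p$ with high probability.

## II. The Price of Failure Privacy

### A. The Exact Trade-Off

**Theorem 1 (Length and Leakage).** *Maintain Assumption 1.*

*(i) (Bound.) For every $f\in(0,1)$ there are economies with $\Pr(C^+(V)=\varnothing)\to f$ in which every sequence of exact contracts of length $L$ satisfies*

$$\liminf\ell\ \ge\ 1-R/R^*.$$

*In these economies every coalition of more than $k$ people protects its members, no coalition of fewer than $k$ protects anyone, and each family can be described with $(L+n)n^5$ bits.*

*(ii) (Attainment.) For every $\alpha\in(0,1]$ with $\alpha<R/R^*$ there are contracts of length $L$, exact in every economy, such that*

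$$\limsup\ell\ \le\ 1-\alpha$$

*along any sequence of economies whose failure probability is bounded away from zero.*

In the economies of part (i), each person objects to a small random fraction of the lists of $k$ names, and one objection defeats the letter. The administrator does not know who will object, so it must consult many people who do not. A short interview can be informative about only a few lists, and the person's record shows which ones. The first debriefings therefore give the opposition a shortlist containing the true list. Later debriefings eliminate candidates. Each signer who remains deniable implies a certain amount of surprise in this process, and a short list can supply only a limited total.

The contract in part (ii) announces a noisy version of the signer set and runs the deletion procedure on many lists consistent with that announcement. When $R>R^*$ one can take $\alpha=1$, and the leak share vanishes.

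The case $R=0$ of part (i) deserves its own statement.

**Corollary 1 (Polynomial interviews).** *Under Assumption 1, let $L$ be polynomial in $n$. There are economies, with families of polynomial description length and success probability tending to one half, in which every exact contract of length $L$ has $\ell\to1$.*

For example, $(\log n)^2$ debriefings then identify almost every signer of a failed letter, at any fixed standard of proof $\beta<1$.

### B. Accepting Risk and Giving Up Coalitions

Exactness is demanding. An architect might let participants bear some risk, abandon some protective coalitions, or aim only at coalitions with names to spare.

Call $j$ *exposed* if she is published, or if she signed and is identified. Following Cashman's criterion for positive risk tolerance, a contract is *acceptable at tolerance $r$* if every $j$ satisfies

$$\Pr(D\in\mathcal P_j)\ \ge\ (1-r)\Pr(j\text{ is exposed}).$$

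**Theorem 2 (The Bound at Positive Tolerance).** *Maintain Assumption 1 with $R<R^*$. Let $r\in(0,1)$, and let the margin $s\ge0$ be an integer with $s=o(m/\log n)$. There are $\zeta>0$ and economies with the following properties for large $n$.*

*(i) With probability at least $2^{-o(m)}$, $V$ is protective and remains so after the removal of any $s$ members other than person 1. If $s=0$ and $m/n$ is bounded away from zero, so is this probability.*

*(ii) The complete-report contract is acceptable at tolerance $r$.*

*(iii) Every contract of length $L$ that is acceptable at tolerance $r$, exact or not, has $\Pr(D\ne\varnothing)\le2^{-\zeta m}$.*

Here everyone needs one senior colleague, who accepts few lists. Any questioning that sometimes raises the administrator's belief in her approval must far more often lower it. Bad news puts the list on her shortlist just as good news does. Each success therefore comes with many leaks, and trying less often does not repair the ratio until success is exponentially rare.

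## III. Who Is Left Out of a Successful Letter

Theorem 1(ii) covers letters that fail entirely. A contract should also keep secret the signatures it omits from a successful letter. This is harder, because the published names tell the opposition which lists were decoys.

Consider $g$ departments, each with $2a\ge2$ staff and one sponsor, so that $n=g(2a+1)$. Let $g\to\infty$ with $\log n=o(g)$. Each sponsor signs with probability one half, and a uniformly random half of each department's staff signs, all independently. The opposition debriefs $h$ randomly chosen sponsors and no one else. A *near-complete letter* consists of one sponsor and the signing staff of all departments but one.

**Theorem 3 (Partial Release).** *In this setting there are economies in which $C^+(V)$ is near-complete with probability tending to $1/(2\sqrt e)$ and the following holds. For every $\beta\in(1/2,1)$ and $\xi>0$ there are constants $h$ and $c>0$ such that, conditional on a near-complete letter:*

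*(i) For large $g$, under every exact contract of length at most $2^{cg}$, all signing staff of the omitted department are identified with probability at least $1-\xi$.*

*(ii) Under the complete-report contract, none of them is identified, with probability tending to one.*

The administrator learns which department will be omitted only partway through the interviews. Its earlier questions would have to disguise nearly every department separately, and disguises for different departments multiply. With departments of fixed size, a constant number of debriefings thus forces a length exponential in $n$.

## IV. Discussion

Secure custody does not by itself deliver failure privacy. When protection depends on names, the publication rule needs information that can be costly to collect without disclosure. This gives a privacy reason for the thresholds and class quotas that Cashman proposes as practical rules: they can be collected through short forms that do not depend on who signed. Computationally private retrieval (Kushilevitz and Ostrovsky, 1997) lies outside the model. It could help once a person's family is stored on a machine, but she would first have to enter it.

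The results are asymptotic, and the lower bounds are worst-case. The construction in Theorem 1(ii) puts hypothetical questions to non-signers. I have not determined the trade-off when people sign independently and the count is unknown, nor the best constant $c$ in Theorem 3.

## Appendix A. Shortlists and Tracing

In each economy constructed below, a random family is encoded by a table of bits $X_i(K)$, each equal to one with some probability $\theta$. At any point in the interviews, let $q_i(K)$ be the probability that $X_i(K)=1$ under $i$'s prior, restricted to the tables consistent with her answers so far. Her *$\delta$-shortlist* is

$$\{K:\ |q_i(K)-\theta|\ge\delta\}.$$

It can be computed from her record alone.

**Lemma 1 (Shortlists).** *Consider a contract of length $L$ and any distribution of $V$ independent of the families.*

*(i) Conditional on $V$, the seed, and the interviews so far, the families are independent and $X_i(K)=1$ with probability $q_i(K)$.*

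*(ii) Let $M=\lceil(L+n)/\delta^2\rceil$, and suppose any $M$ or fewer entries of $i$'s table are independent. Conditional on $V$, with probability at least $1-2^{-n}$, her $\delta$-shortlist has fewer than $M$ entries at all times.*

**Lemma 2 (Tracing).** *In the model of Section I, for every $\kappa\in(0,H(\beta)/\beta)$ there is $\lambda\in(0,1]$, depending only on $\kappa$ and $\beta$, with the following property. Let $1\le m_0<m$ and $m_0\le k$. Let $\Lambda$ be a collection of at most $Q$ sets, $Q\ge 1$, that the opposition can compute after $m_0$ debriefings. Let $G\subseteq\{V\in\Lambda\}$ be an event determined by the campaign and $i_1,\dots,i_{m_0}$. Then for every $u>0$,*

$$\Pr(G,\ J\in V,\ J\text{ identified})\ \ge\ \left(\frac{k-m_0}{n}-\frac{\log_2Q+2u}{\kappa(m-m_0)}\right)\Pr(G)-2^{1-\lambda u}.$$

## Appendix B. Proofs

### Proof of Lemma 1

(i) Fix $V$ and the seed. Each question is then determined by the preceding answers. A given history therefore occurs exactly when each person's family is consistent with her own answers in it. This is a product event, so conditioning on it restricts each prior separately.

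(ii) Fix $V$, the seed, and the other families. Person $i$'s interview is now a binary decision tree of depth at most $L$. Its leaves of probability below $2^{-L-n}$ have total probability at most $2^{-n}$.

Consider any node on the path to one of the remaining leaves. It has probability at least $2^{-L-n}$, so the posterior there has relative entropy at most $(L+n)\ln2$ from the prior. Suppose $M$ entries are on the shortlist at this node. They are independent under the prior, so that relative entropy is at least the sum of their marginal relative entropies. By Pinsker's inequality the sum is at least $2M\delta^2\ge2(L+n)$, a contradiction. ∎

### Proof of Lemma 2

For $m_0\le t<m$, let $x_t=\mathbf 1\{i_{t+1}\in V\}$ and $y_t=\pi_t(i_{t+1})$. Given $D$, the first $t$ debriefings, and the identity $i_{t+1}$, the bit $x_t$ equals one with probability $y_t$. Conditional expectations below refer to this information.

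Let $w_t$ be $y_t$ if $x_t=1$ and $1-y_t$ otherwise. Let $z_t=\mathbf 1\{x_t=1,\ y_t\le\beta\}$. Put $W=\prod_tw_t$ and $Z=\sum_tz_t$.

*Claim 1 (deniable signers cause surprise).* Define

$$\phi_\lambda(y)=2^{\lambda\kappa}y^{1+\lambda}+(1-y)^{1+\lambda}.$$

We have $\phi_0(\beta)=1$, and the derivative of $\phi_\lambda(\beta)$ at $\lambda=0$ is $(\beta\kappa-H(\beta))\ln2<0$. Choose $\lambda\in(0,1]$ with $\phi_\lambda(\beta)\le1$. Since $\phi_\lambda$ is convex and $\phi_\lambda(0)=1$, it is at most one on $[0,\beta]$.

The conditional expectation of $(w_t2^{\kappa z_t})^\lambda$ is $\phi_\lambda(y_t)$ when $y_t\le\beta$, and $y_t^{1+\lambda}+(1-y_t)^{1+\lambda}$ otherwise. Both are at most one. Hence $\mathbb E[(W2^{\kappa Z})^\lambda]\le1$, and Markov's inequality gives

$$\Pr(W2^{\kappa Z}>2^u)\le2^{-\lambda u}.$$

*Claim 2 (a short list limits surprise).* For a set $K$, let

$$N(K)=\prod_t\frac{\mathbf 1\{x_t=\mathbf 1\{i_{t+1}\in K\}\}}{w_t}.$$

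Each factor has conditional expectation at most one, and $\Lambda$ is known before the first factor. Thus $\mathbb E\sum_{K\in\Lambda}N(K)\le Q$. Since $N(V)=1/W$,

$$\Pr(V\in\Lambda,\ 1/W>Q2^u)\le2^{-u}.$$

*Claim 3 (passing to $J$).* By Claims 1 and 2, $\kappa Z\le\log_2Q+2u$ on $G$, apart from an event of probability at most $2^{1-\lambda u}$. As $Z\le m-m_0$ always,

$$\frac{\mathbb E[Z\mathbf 1_G]}{m-m_0}\le\frac{\log_2Q+2u}{\kappa(m-m_0)}\Pr(G)+2^{1-\lambda u}.$$

Given the campaign and $i_1,\dots,i_t$, the people $i_{t+1}$ and $J$ have the same distribution. So for every $t$,

$$\mathbb E[z_t\mathbf 1_G]=\Pr(G,\ J\in V,\ \pi_t(J)\le\beta)\ge\Pr(G,\ J\in V,\ J\text{ not identified}).$$

Average this over $t$ and subtract from $\Pr(G,\ J\in V)\ge\frac{k-m_0}{n}\Pr(G)$. ∎

### Proof of Theorem 1(i)

*The economy.* Put $\delta=n^{-2}$ and $M=(L+n)n^4$. Choose $\theta$, a multiple of $2^{-n}$, with $k\theta\to-\ln(1-f)$.

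Identify subsets of the population with elements of the field of order $2^n$. Each person independently draws a uniformly random polynomial of degree less than $M$ over this field. For each $k$-set $K\ni i$, let $X_i(K)=1$ if her polynomial's value at $K$ lies in a fixed subset of density $\theta$. Any $M$ or fewer entries are independent, and the polynomial takes $Mn=(L+n)n^5$ bits to describe. Set

$$\mathcal P_i=\{C\ni i:\ |C|>k\}\ \cup\ \{K\ni i:\ |K|=k,\ X_i(K)=0\}.$$

These families are monotone. Let $B=\{i\in V:X_i(V)=1\}$ be the set of objectors. Then $C^+(V)$ equals $V$ if $B$ is empty and is empty otherwise. Since $|B|$ is binomial with parameters $k$ and $\theta$, the failure probability tends to $f$. Fix an exact contract, and evaluate all posteriors at the end of the interviews.

*Claim 1 (a failure locates an objector).* When $D=\varnothing$, exactness and Lemma 1(i) give $\prod_{i\in V}(1-q_i(V))=0$ almost surely. Let $i^*$ be the first signer with $q_{i^*}(V)=1$. Almost surely $i^*\in B$, and $V$ is on her $\delta$-shortlist.

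*Claim 2 (an early debriefing finds the list).* Let $m_0=\lceil\sqrt m\,\rceil$ and $I=V\cap\{i_1,\dots,i_{m_0}\}$. The size of $I$ is independent of the campaign and tends to infinity in probability. Condition on $|I|=h\ge1$. Given the campaign, $I$ is then a uniform $h$-subset of $V$.

Let $N$ be the event that no member of $I$ has $V$ on her shortlist. I bound $\Pr(N,\ I\subseteq B)$ in two ways. By Lemma 1(i),

$$\Pr(N,\ I\subseteq B)=\mathbb E\Big[\mathbf 1_N\prod_{i\in I}q_i(V)\Big]\ge(\theta-\delta)^h\Pr(N).$$

By Claim 1, the same event requires $I\subseteq B\setminus\{i^*\}$. Since $\binom{b-1}{h}\le\binom{b}{h+1}$ for $b\ge1$,

$$\Pr(N,\ I\subseteq B)\le\frac{\mathbb E\binom{|B|}{h+1}}{\binom kh}=\theta^{h+1}\,\frac{k-h}{h+1}.$$

Together these give

$$\Pr(N)\le(1-\delta/\theta)^{-h}\,\frac{k\theta}{h+1}.$$

The first factor tends to one uniformly over $h\le m_0$, and $k\theta$ is bounded. Removing the conditioning on $|I|$ gives $\Pr(N)\to0$.

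*Conclusion.* Let $\Lambda$ be the union of those shortlists of $i_1,\dots,i_{m_0}$ that have fewer than $M$ entries. Then $|\Lambda|\le Q=m_0M$, and $\log_2Q=Rm+o(m)$. By Claim 2 and Lemma 1(ii), the event $G=\{D=\varnothing,\ V\in\Lambda\}$ has probability tending to $f$. Lemma 2 with $u=\sqrt m$ yields

$$\Pr(D=\varnothing,\ J\in V,\ J\text{ identified})\ge(p-R/\kappa)f-o(1).$$

Divide by $\Pr(D=\varnothing,\ J\in V)\to pf$ and let $\kappa\uparrow H(\beta)/\beta$. This proves part (i). Taking $R=0$ and $f=1/2$ proves Corollary 1. ∎

### Proof of Theorem 1(ii)

*The contract.* Choose $b\in(p,\beta)$ and $\varepsilon\in(0,1/2)$ such that

$$(1+\varepsilon)\,\alpha pH(b)/b<R. \tag{1}$$

The administrator marks each signer with probability $\alpha$ and each non-signer with probability $\alpha p(1-b)/(b(1-p))<1$, independently. Let $U$ be the marked set and $Y=(U,V\setminus U)$. Given $Y$, the set $V$ is uniform over the $k$-sets that agree with it outside $U$, because all of them give $U$ the same likelihood.

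Put $Q=\lfloor L/n\rfloor$. The administrator draws $Q-1$ independent decoys from this conditional distribution and inserts $V$ at a uniform position, forming a list $W=(W_1,\dots,W_Q)$. The position of $V$ is independent of $(Y,W)$.

It tells everyone $Y$, attached to one trivial question. It then runs the deletion procedure from each of $W_1,\dots,W_Q$ in turn and publishes $C^+(V)$. The contract is exact and has length at most $1+Qk\le L$. All records are functions of $Y$, $W$, and the families.

Let $\Xi$ consist of $Y$, all families, and the debriefing order. Put $m'=\lceil(1+\varepsilon)m\rceil$, $x_t=\mathbf 1\{i_t\in V\}$, and $x=(x_1,\dots,x_{m'})$. Let $\mu(x)$ be the probability of the realized $x$ given $\Xi$.

*Claim 1 (typical samples).* The population shares of marked signers and marked non-signers converge in probability to $\alpha p$ and $\alpha p(1-b)/b$. By Hoeffding's inequality for sampling without replacement and a union bound, the same limits hold among the first $m'$ people in the order. They also hold among the last $n-t$ people, uniformly over $t\le m'$, since $n-m'\ge n/4-1$.

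Given $\Xi$ and $x_1,\dots,x_t$, the bit $x_{t+1}$ is determined if $i_{t+1}\notin U$. Otherwise it equals one with probability equal to the share of signers among the remaining marked people. That share converges to $b$ in probability, uniformly over $t<m'$. Multiplying these conditional probabilities gives, in probability,

$$-\frac{\log_2\mu(x)}{m'}\ \to\ \alpha p\log_2\frac1b+\frac{\alpha p(1-b)}{b}\log_2\frac1{1-b}=\frac{\alpha pH(b)}{b}.$$

*Claim 2 (the decoy list says little about the sample).* Let $N$ count the entries of $W$ that agree with $V$ on $i_1,\dots,i_{m'}$. Given $(\Xi,W)$, the realized $x$ has probability $N/Q$. Also $\mathbb E[N\mid\Xi,V]=1+(Q-1)\mu(x)$. Jensen's inequality bounds the mutual information:

$$\mathrm I(x;W\mid\Xi)=\mathbb E\log_2\frac{N}{Q\mu(x)}\le\mathbb E\log_2\Big(1+\frac1{Q\mu(x)}\Big).$$

By Claim 1 and (1), the last integrand tends to zero in probability. Since $\mathbb E[1/\mu(x)]\le2^{m'}$, it exceeds $m'+1+u$ with probability at most $2^{-u}$ for every $u>0$. Its expectation is therefore $o(m)$.

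Adding the failure bit $F=\mathbf 1\{D=\varnothing\}$ to $W$ raises the information by at most one. By the chain rule, some $t\in[m,m'-1]$ has

$$\mathrm I(x_{t+1};W,F\mid\Xi,x_1,\dots,x_t)=o(1).$$

Write $J'=i_{t+1}$ and $\rho=\Pr(J'\in V\mid\Xi,x_1,\dots,x_t,W,F)$. Pinsker's inequality and Claim 1 give

$$\mathbb E[\mathbf 1\{J'\in U\}\,|\rho-b|]=o(1), \tag{2}$$

uniformly over economies.

*Claim 3 (marked people stay hidden).* For $1\le j\le m$, let $\mathcal H_j$ be generated by $F$, $J'$, and the first $j$ debriefings. This information is coarser than that defining $\rho$. It includes $U$, which appears in every record. On $\{F=1\}$ we have $\pi_j(J')=\mathbb E[\rho\mid\mathcal H_j]$.

The process $\mathbf 1\{J'\in U\}\,\big|\mathbb E[\rho\mid\mathcal H_j]-b\big|$ is a submartingale whose mean is bounded by (2). Since $b<\beta$, Doob's maximal inequality shows that the event $\{F=1,\ J'\in U,\ J'\text{ identified}\}$ has probability $o(1)$. By symmetry the same holds for $J$.

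Given $V$ and the families, which determine $F$, each signer is unmarked with probability $1-\alpha$. Therefore

$$\Pr(F=1,\ J\in V,\ J\text{ identified})\le(1-\alpha)\Pr(F=1,\ J\in V)+o(1).$$

Dividing by $\Pr(F=1,\ J\in V)$, which is bounded away from zero, completes the proof. ∎

### Proof of Theorem 2

*Constants.* Since $R<R^*$, we can choose $\kappa\in(0,H(\beta)/\beta)$ and $\varepsilon\in(0,1)$ with

$$\gamma=p-\varepsilon-\frac{R+3\varepsilon}{\kappa(1-\varepsilon)}>0.$$

Take $\lambda$ from Lemma 2, and put $\zeta=\lambda\varepsilon/4$ and $\bar r=1-r$. Choose $\theta_0>0$ with $\theta_0\le\gamma\varepsilon\bar r^2/12$ and $p<\beta(1-2\theta_0)$. Let $\theta=\theta_0m/n$.

*The economy.* Let $\mathcal A$ be a maximal collection of $k$-sets containing person 1 such that $|K\setminus K'|>2s$ for distinct members. Say $C$ is *near* $K\in\mathcal A$ if $1\in C$ and $|K\setminus C|\le s$. A $k$-set is near at most one member of $\mathcal A$. Counting sequences of swaps shows that at most $n^{2s}$ sets of size $k$ are near each member.

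Person 1 has independent bits $X_1(K)$, $K\in\mathcal A$, each with mean $\theta$. A coalition protects her if it is near some $K$ with $X_1(K)=1$. It protects any other member if it contains person 1 and has at least $k-s$ members. These families are monotone, and $C^+(V)$ is either $V$ or empty.

(i) By maximality, every $k$-set containing person 1 is within $2s$ swaps of a member of $\mathcal A$. The event $\{V\in\mathcal A,\ X_1(V)=1\}$ thus has probability at least $\theta(k/n)n^{-4s}$. On this event $V$ has the stated margin. Both claims follow.

(ii) Under complete reports, unprotected exposure requires identification after a failure. Let $a_t$ be the share of signers among those not debriefed in the first $t$ steps. Let $y_t$ be the probability of success given these $t$ debriefings, without conditioning on $D$. After a failure, every remaining person's posterior is at most $a_t/(1-y_t)$.

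Except with probability $2^{-\Omega(n)}$, all $a_t$ with $t\le m$ lie within any prescribed small distance of $p$. Given the debriefings, $V$ is then uniform over $2^{\Omega(n)}$ sets. If person 1 has not been debriefed, $y_t\le\theta$. Otherwise $y_t=\sum_Kc_KX_1(K)$, where the weights are independent of her table, sum to at most one, and are each at most $n^{2s}2^{-\Omega(n)}$. Chebyshev's inequality gives $y_t\le2\theta_0$ except with probability $2^{-\Omega(n)}$.

By the choice of $\theta_0$, unprotected exposure therefore has probability $2^{-\Omega(n)}$. Meanwhile each person is published with probability at least $2^{-o(m)}$. This is immediate for $s=0$. For $s\ge1$ it follows from the count in (i), because each member of $\mathcal A$ has a near $k$-set containing her. The contract is thus acceptable for large $n$.

(iii) Fix an acceptable contract and put $\sigma=\Pr(D\in\mathcal P_1)$. Person 1's constraint gives $\Pr(1\in D)\le\sigma/\bar r$. Nobody is protected unless $1\in D$, so

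$$\Pr(j\text{ is exposed})\le\sigma/\bar r^2\quad\text{for every }j. \tag{3}$$

Because $J$ is uniform over the $n-m\ge n/2$ people not debriefed,

$$\Pr(J\text{ is exposed})\le2\sigma/\bar r^2. \tag{4}$$

Suppose, for a contradiction, that $\sigma\ge2^{-2\zeta m}$.

If $V$ is near some $K\in\mathcal A$, let $q$ be the final value of $q_1(K)$. Otherwise set $q=\theta$. Lemma 1(i) gives $\mathbb Eq=\theta$. Since $D\subseteq V$, the event $D\in\mathcal P_1$ requires that $V$ be near some $K$ with $X_1(K)=1$. Hence

$$\sigma\le\mathbb E[q\,\mathbf 1\{1\in D\}]\le\theta\sigma/\bar r+\mathbb E(q-\theta)^+.$$

As $\theta\le\bar r/2$, it follows that $\mathbb E(\theta-q)^+=\mathbb E(q-\theta)^+\ge\sigma/2$. Put $\delta=\sigma/4$. From $(\theta-q)^+\le\delta+\theta\,\mathbf 1\{q\le\theta-\delta\}$ we obtain

$$\Pr(q\le\theta-\delta)\ge\frac{\sigma}{4\theta}. \tag{5}$$

Let $m_0=\lceil\varepsilon m\rceil$. If person 1 is among the first $m_0$ debriefed and her $\delta$-shortlist obeys the bound in Lemma 1(ii), let $\Lambda$ contain all $k$-sets near an entry of that shortlist. Otherwise let $\Lambda$ be empty. Since $\delta^{-2}\le16\cdot2^{\varepsilon m}$, the size of $\Lambda$ is at most $2^{(R+\varepsilon+o(1))m}$.

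The debriefing order is independent of the campaign. So by (5), the event $G=\{V\in\Lambda\}$ satisfies

$$\Pr(G)\ge\frac{\varepsilon m}{n}\cdot\frac{\sigma}{4\theta}-2^{-n}=\frac{\varepsilon\sigma}{4\theta_0}-2^{-n}.$$

Apply Lemma 2 with $u=\varepsilon m$. Both $2^{-n}$ and $2^{1-\lambda\varepsilon m}$ are $o(\sigma)$, so

$$\Pr(J\text{ is exposed})\ge\Big(\frac{\gamma\varepsilon}{4\theta_0}-o(1)\Big)\sigma\ge\big(3/\bar r^2-o(1)\big)\sigma.$$

The error terms do not depend on the contract, and this contradicts (4) for large $n$. Thus $\sigma<2^{-2\zeta m}$, and (3) gives $\Pr(D\ne\varnothing)\le n\sigma/\bar r^2\le2^{-\zeta m}$. ∎

### Proof of Theorem 3

*The economy.* Write $v=(v_1,\dots,v_g)$ for the signing halves of the departments. Sponsor $e$ has an independent bit $X_e(K)$ with mean $\theta=1/g$ for each tuple $K$ of halves of the departments other than $e$. A coalition containing her protects her if it contains some $K$ with $X_e(K)=1$. A coalition protects a staff member in it if it contains the sponsor of another department.

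Let $A$ be the set of signing sponsors, and let $B=\{e\in A:X_e(v_{-e})=1\}$. There are three cases.

- If $B=\varnothing$, then $C^+(V)=\varnothing$.
- If $B=\{d\}$, then $C^+(V)$ consists of sponsor $d$ and the halves $v_{-d}$.
- If $|B|\ge2$, then $C^+(V)$ consists of $B$ and all signing staff.

The letter is near-complete exactly when $|B|=1$. Since $|B|$ is binomial with parameters $g$ and $1/(2g)$, this has limiting probability $1/(2\sqrt e)$.

(i) Fix a small $\varepsilon>0$, and put $c=\varepsilon^2$, $\delta=g^{-2}$, and $M=(L+n)g^4$. Let $I\subseteq A$ be the debriefed sponsors who signed. Choose $h$ so that, conditional on $|B|=1$ and for large $g$, the following hold together with probability at least $1-\varepsilon$:

$$|A|\ge g/3,\qquad |I|\ge1/\varepsilon,\qquad B\cap I=\varnothing.$$

Condition on such values of $A$ and $|I|$ and on $B\cap I=\varnothing$. The set $I$ and the approving sponsor $d$ are then uniformly random subject to $I\subseteq A$ and $d\in A\setminus I$.

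Let $P_d$ and $P_0$ be the laws of the campaign given $A$ and, respectively, $B=\{d\}$ and $B=\varnothing$. I construct a guess of $v_d$, analyze it under $P_0$ with $(I,d)$ drawn independently of the campaign, and then transfer the result to $P_d$.

*The guess.* Let $\Lambda_t$ collect the entries on the $\delta$-shortlists of members of $I$ after the $t$-th question overall, restricted to departments outside $I$. The opposition can reconstruct this sequence from the time-stamped records. Let $\Delta_t(v)$ be the least number of departments in which an entry of $\Lambda_t$ differs from $v$, and let it be infinite if $\Lambda_t$ is empty.

Draw independent uniform numbers $U_t\in(0,1)$. Let $\tau(v)$ be the first time $t$ at which a member of $I$ answers and $U_t\le e^{-\varepsilon\Delta_t(v)}$.

The letter reveals $d$ and $v_{-d}$. The opposition forms $v'$ by inserting a fixed default in position $d$ and computes $\Lambda_{\tau(v')}$. It gives each entry weight $2^{-j}$, where $j$ counts that entry's disagreements with $v$ in departments numbered below $d$. It guesses the value of $v_d$ with the greatest total weight, breaking ties by a fixed rule. If the rule never stops, it guesses arbitrarily.

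*Claim 1 (stopping is early).* For $e\in A$, let $T_e$ be the first time that $v_{-e}$ is on sponsor $e$'s shortlist. Under $P_0$, exactness forces every final $q_e(v_{-e})$ to be zero, so all $T_e$ are finite. They are distinct, because a question changes only one shortlist.

At time $\min_{e\in I}T_e$ we have $\Delta_t(v)=0$, so $\tau(v)\le\min_{e\in I}T_e$. By symmetry, $T_d$ precedes this minimum with probability $1/(|I|+1)\le\varepsilon$. Hence $\tau(v)<T_d$ except with probability $\varepsilon$.

*Claim 2 (stopping barely depends on $v_d$).* The thresholds $e^{-\varepsilon\Delta_t(v)}$ and $e^{-\varepsilon\Delta_t(v')}$ are within a factor $e^\varepsilon$ of each other. At the first time either rule stops, both stop with conditional probability at least $e^{-\varepsilon}$. Thus $\tau(v')=\tau(v)$ except with probability $\varepsilon$.

*Claim 3 (the stopped list predicts most departments).* There are at most $hL$ opportunities to stop. So $\Delta_{\tau(v)}(v)>\varepsilon g$ has probability at most $hLe^{-\varepsilon^2g}=o(1)$. Since $\Pr(B=\varnothing\mid A)\ge1/4$, Lemma 1(ii) also gives $|\Lambda_{\tau(v)}|\le hM$ with $P_0$-probability $1-o(1)$.

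Suppose both bounds hold, and apply the weighted vote on $\Lambda_{\tau(v)}$ to each department outside $I$ in order. At every mistake at least half the weight is halved, so the total falls to at most $3/4$ of its previous value. The total starts at no more than $hM$ and ends at no less than $2^{-\varepsilon g}$. There are therefore at most $3(\varepsilon g+\log_2(hM))$ mistakes.

The set of mistakes does not depend on $d$, which is uniform over at least $g/3-h$ departments. Since $\log_2(hM)\le cg+o(g)$, the probability of a mistake at $d$ is at most $18\varepsilon+o(1)$.

*Claim 4 (change of measure).* By Claims 1–3, the event

$$\{\tau(v')<T_d\text{ and the guess is correct}\}$$

has $P_0$-probability at least $1-20\varepsilon-o(1)$, averaged over $(I,d)$.

Split this event according to the value $t$ of $\tau(v')$. For fixed $(I,d)$, each piece is determined by $v$, the seed, the first $t$ questions and answers, and the independent uniform numbers. By Lemma 1(i), the likelihood ratio of $P_d$ to $P_0$ on such a history is

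$$\frac{q_d(v_{-d})}{1-q_d(v_{-d})}\cdot\frac{1-\theta}{\theta}.$$

For $t<T_d$ we have $|q_d(v_{-d})-\theta|<\delta$, so this ratio is $1+O(1/g)$. The same lower bound therefore holds under $P_d$.

Removing the initial conditioning, the guess is wrong with probability at most $22\varepsilon$, given a near-complete letter and for large $g$. By Markov's inequality, its posterior probability exceeds $\beta$ except with probability $22\varepsilon/(1-\beta)$. When the guess is correct and has such a posterior, every member of $v_d$ is identified. Choosing $\varepsilon\le\xi(1-\beta)/44$ proves part (i).

(ii) Under complete reports, the posterior for $v_d$ is uniform over those halves that would not have made a debriefed signing sponsor other than $d$ approve. The expected share of halves excluded by all $h$ debriefings is at most $h\theta\to0$. With probability tending to one, every staff member of department $d$ therefore has posterior $1/2+o(1)$ after each debriefing. ∎
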